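# Input Channels of Untrained Convolutional Neural Networks: Sharp Thresholds for Optimal Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrained convolutional network produces an image from a fixed random input. The convergence theory of the two-layer convolutional generator absorbs this input into the weights, which takes one input channel per pixel and alters the dynamics of gradient descent. We keep the input and determine how many channels it must have. We consider a smooth filter, a wide hidden layer and a finitely smoothing linear inverse problem in $d$ dimensions. Gradient descent stopped by the discrepancy principle is minimax optimal at every smoothness, for almost every input, if and only if there are at least $2d+2$ channels. With $2d+1$ channels this guarantee holds exactly for Sobolev smoothness below $d/2$. With $d+2$ to $2d$ channels it fails at every smoothness and for every stopping rule, and with fewer channels the data cannot be fitted in general. The two upper thresholds are those of Whitney's embedding and immersion theorems. For images, six channels are necessary and sufficient.

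## 1. Introduction

We study the recovery of a signal or image $x^\dagger\in L^2(\mathbb T^d)$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, from data
$$
y^\epsilon=Ax^\dagger+\epsilon z,\qquad \|z\|\le1. \tag{1.1}
$$
Here $A$ is a compact linear operator into a Hilbert space $Y$, and the noise level $\epsilon$ is known. The problem is ill-posed and has to be regularized [9]. The deep image prior [23] does so by fitting a convolutional network with a fixed random input to the single measurement $y^\epsilon$ and stopping the fit early.

The basic model of this method is the two-layer generator of Heckel and Soltanolkotabi [11]. On $n$ pixels it reads $\mathrm{ReLU}(UBC)v$. The matrix $U$ is a fixed convolution, $B\in\mathbb R^{n\times m}$ is a Gaussian input with $m$ channels, $C\in\mathbb R^{m\times k}$ holds the weights, and $v=(1,\dots,1,-1,\dots,-1)^\top/\sqrt k$. Both [11] and Jahn and Jin [13] take $B$ of rank $n$ and treat $BC$ as the unknown. For the reduced generator, [13] proves that the discrepancy principle is minimax optimal, provided that the expected Gram matrix of the Jacobian shares an eigenbasis with $A^*A$ and both spectra decay polynomially.

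This reduction preserves the range of the generator but not the iteration: a gradient step in $C$ moves $BC$ along $BB^\top$ times the gradient of the reduced loss. It also needs $m\ge n$, whereas a typical choice in [23] is $m=32$. We therefore ask: *how many input channels does the generator need for early stopping to be optimal?*

On a fixed grid every injective problem has the rate $O(\epsilon)$, so we pose the question in the continuum. Let $B=(B_1,\dots,B_m)$ consist of independent Gaussian white noises on $\mathbb T^d$. The filter is $u=\varphi(\cdot/h)$, where $0<h\le1/8$ and $\varphi$ is smooth, supported in the unit ball, with $\int\varphi\ne0$. The filtered input $g=u*B$ is a smooth map $\mathbb T^d\to\mathbb R^m$, which we normalize to $\gamma=g/\sup|g|$. For even $k$ and $C=(c_1,\dots,c_k)\in\mathbb R^{m\times k}$, the generator is
$$
G(C)=\sum_{\ell=1}^k v_\ell\,\mathrm{ReLU}(\gamma\cdot c_\ell). \tag{1.2}
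$$
Let $C_\tau$ be the iterates of gradient descent on $\frac12\|AG(C)-y^\epsilon\|^2$, with step size $1$ and $\mathrm{ReLU}'(0)=0$, started from independent $\mathcal N(0,\omega^2)$ entries. For a fixed $L>1$, the discrepancy principle stops at
$$
\tau_{\rm dp}=\min\{\tau\ge0:\ \|AG(C_\tau)-y^\epsilon\|\le L\epsilon\}. \tag{1.3}
$$

Theorems 2.2 and 2.3 show that the answer is $2d+2$ and describe what goes wrong for each smaller $m$. The reason is geometric. Since ReLU is homogeneous and its odd part is linear, the generator essentially sees a pixel $\xi$ through the line spanned by $\gamma(\xi)$, a point of the projective space $\mathbb{RP}^{m-1}$. The rates depend on whether this random map of the image domain is an embedding, an immersion, or neither.

The closest earlier observation is due to Heckel and Hand [10, Section 6.3], who note that equal rows of the input can force equal output pixels. Shabtay, Schwartz and Giryes [19] interpret the input as a positional encoding, and the dependence of the neural tangent kernel on the input or encoding is studied in [8, 21, 22]. Recovery guarantees and stopping rules for other architectures are given in [6, 16, 26]. We are not aware of earlier results that relate the number of input channels to convergence rates. Our proofs use the linearization of wide networks [7, 11, 12, 13], the spectrum of ReLU kernels on spheres [2, 3, 4] and regularization in Hilbert scales [14, 15]. They also use Whitney's dimension counts and local models [24, 25]; see [18] for probabilistic embedding theorems.

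Section 2 states the results. Section 3 develops the estimates, which are combined in Section 4.

## 2. Main results and discussions

We write $\|\cdot\|$ for the norms of $L^2$ and $Y$. The norm of $H^r(\mathbb T^d)$ is given by $\|x\|_r^2=\sum_j\langle j\rangle^{2r}|\hat x_j|^2$, with $\langle j\rangle^2=1+|j|^2$.

**Assumption 2.1.** We have $\|A\|\le1$. For some $a>0$, $\|Ax\|\asymp\|x\|_{-a}$, and $A^*A:H^r\to H^{r+2a}$ is an isomorphism for every $r\ge0$.

The assumption is in force throughout. It covers injective elliptic pseudodifferential operators of order $-a$, and convolutions whose Fourier multipliers have modulus $\asymp\langle j\rangle^{-a}$. The source sets are
$$
\mathcal X_\beta=\{x:\|x\|_\beta\le1\}.
$$
For convolutions, this is the Hölder source condition of [13] with $\nu=\beta/a$, up to the radius. The minimax rate on $\mathcal X_\beta$ is $\epsilon^{\beta/(a+\beta)}$ [9].

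As in [13], the width is chosen after a maximal number $T\in\mathbb N$ of iterations. For $\epsilon,\delta\in(0,1)$ we require
$$
0<\omega\le\frac{\delta\epsilon^2}{4T},\qquad k\ge2^{16}\Big(\frac T\omega\Big)^6. \tag{2.1}
$$
The input $B$ is drawn once and does not depend on $\epsilon$. Given $B$, each assertion about the iterates below holds with probability at least $1-\delta$ over $C_0$, for all parameters obeying (2.1). Implicit constants, and the meaning of "small $\epsilon$", may depend on $\gamma$, $A$, $L$ and the exponents. They do not depend on $\epsilon,\delta,T,\omega,k,x^\dagger$ or $z$.

**Theorem 2.2.** *For almost every input $B$, the following holds.*

*(i) Let $m\ge d+2$. For each small $\epsilon$ there is $T_0$ such that, if $T\ge T_0$, then $\tau_{\rm dp}\le T_0$ for all $x^\dagger\in\mathcal X_0$ and all data (1.1).*

*(ii) Let $m\ge2d+1$, $\beta>0$ and $T\ge\epsilon^{-(2a+d+1)/a}$. For small $\epsilon$, all $x^\dagger\in\mathcal X_\beta$ and all data (1.1), we have $\tau_{\rm dp}\le T$ and $\|G(C_{\tau_{\rm dp}})-x^\dagger\|\lesssim R(\epsilon)$, where*
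$$
R(\epsilon)=\begin{cases}
\epsilon^{\frac\beta{a+\beta}}, & m\ge2d+2\ \text{ or }\ \beta<d/2,\\[2pt]
\epsilon^{\frac d{2a+d}}\,|\log\epsilon|^{\frac a{2a+d}}, & m=2d+1,\ \beta=d/2,\\[2pt]
\epsilon^{\frac d{2a+d}}, & m=2d+1,\ \beta>d/2.
\end{cases}
$$

The second theorem shows that these thresholds and rates are sharp. From now on,
$$
q=m-1-d.
$$

**Theorem 2.3.** *Let $m\le2d+1$. There is $p_0=p_0(\varphi,d,m)>0$ such that, with probability at least $1-\exp(-p_0h^{-d})$ over $B$, the following holds for every $\beta>0$.*

*(i) If $m\le d+1$, there is a smooth nonzero $x^\dagger\in\mathcal X_\beta$ such that, for all widths and all weights,*
$$
\|G(C)-x^\dagger\|\ge\|x^\dagger\|\quad\text{and}\quad\|AG(C)-Ax^\dagger\|\gtrsim1 .
$$
*In particular, the rule (1.3) never stops when $\epsilon$ is small.*

*(ii) If $d+2\le m\le2d+1$, there is a smooth $x^\dagger\in\mathcal X_\beta$ such that, for each small $\epsilon$, some data (1.1) give*
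$$
\min_{\tau\le T}\|G(C_\tau)-x^\dagger\|\gtrsim\epsilon^{\frac q{2a+q}} .
$$
*For $m=2d+1$ and $\beta=d/2$, the lower bound improves to $R(\epsilon)$ if $x^\dagger\in\mathcal X_\beta$ may depend on $\epsilon$.*

*(iii) Let $d+2\le m\le2d$ and $a<a'<a+\frac a{2a+d+1}$. For each small $\epsilon$, there are $x^\dagger\in\mathcal X_\beta$ and data (1.1) with*
$$
\min_{\tau\le T}\|G(C_\tau)-x^\dagger\|\gtrsim\epsilon^{\frac\beta{a'+\beta}} .
$$
*There are also $x^\dagger\in\mathcal X_\beta$ and data (1.1) for which $\tau_{\rm dp}\le T$ implies*
$$
\|G(C_{\tau_{\rm dp}})-x^\dagger\|\gtrsim\epsilon^{1-\frac{a'}{a+\beta}} .
$$

Thus a fixed number of channels gives the optimal rate of [13] at every smoothness. No common eigenbasis is assumed, and no parameter depends on $\beta$. The bounds on $\min_{\tau\le T}$ apply to every stopping rule, even one that knows $x^\dagger$. In case (iii), the worst-case error of the discrepancy principle tends to infinity as $\epsilon\to0$ whenever $\beta<a/(2a+d+1)$.

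Let $\Gamma(\xi)\in\mathbb{RP}^{m-1}$ be the line spanned by $\gamma(\xi)$. The four regimes correspond to the geometry of $\Gamma$ as follows, where the defects occur on the event of Theorem 2.3.

| Channels | For $d=2$ | Geometry of $\Gamma$ | Discrepancy principle |
|---|---|---|---|
| $m\le d+1$ | $\le3$ | open sets overlap | may never stop |
| $d+2\le m\le2d$ | $4$ | singular points | stops, optimal for no $\beta$ |
| $m=2d+1$ | $5$ | immersion with double points | optimal iff $\beta<d/2$ |
| $m\ge2d+2$ | $\ge6$ | embedding | optimal for all $\beta$ |

The proofs have four ingredients.

- Proposition 3.1 replaces the network by a Landweber iteration in a Hilbert space $\mathcal H$ that depends on the input.
- Lemmas 3.2 and 3.3 determine the geometry of $\Gamma$.
- Lemma 3.4 and Proposition 3.5 translate this geometry into properties of $\mathcal H$.
- Lemmas 3.6 and 3.7 measure approximation near a double point and the propagation of noise. The lower bounds arise because the iteration fits noise elsewhere before it resolves the solution at a defect of $\Gamma$.

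**Remark 2.4.** For $m\ge2d+2$, the proof uses only that $\gamma$ is smooth, $0<|\gamma|\le1$, and $\Gamma$ is an embedding. The optimal rate therefore also holds for every deterministic positional encoding with these properties.

## 3. Preliminary estimates

We set
$$
s=\frac{d+1}2=\frac{m-q}2,\qquad b=a+s,\qquad\theta=\frac\gamma{|\gamma|}.
$$
Except in Lemma 3.3(i), we assume in this section that $m\ge d+2$. By Lemma 3.2, $\gamma$ then almost surely has no zeros.

### 3.1. Linearization of the generator

For $c\in\mathbb R^m$, define $J(c):\mathbb R^m\to L^2$ by $J(c)e=\mathbf 1_{\{\gamma\cdot c>0\}}\,\gamma\cdot e$. Its Hilbert–Schmidt norm is at most $1$. For centered isotropic Gaussian $c$, the operator $\Sigma=\mathbb E\,J(c)J(c)^*$ has the kernel
$$
|\gamma(\xi)|\,|\gamma(\xi')|\,\kappa\big(\theta(\xi)\cdot\theta(\xi')\big),\qquad
\kappa(t)=\frac{t(\pi-\arccos t)}{2\pi}=\frac t4+\frac{t\arcsin t}{2\pi}. \tag{3.1}
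$$
Put $K=A\Sigma A^*$, so that $0\le K\le I$. The linearized iterates and residuals are
$$
x_0=0,\qquad x_{\tau+1}=x_\tau+\Sigma A^*r_\tau,\qquad r_\tau=y^\epsilon-Ax_\tau=(I-K)^\tau y^\epsilon .
$$

**Proposition 3.1.** *Under (2.1), with probability at least $1-\delta$ we have $\|G(C_\tau)-x_\tau\|\le\epsilon^2$ for all $\tau\le T$ and all data with $\|y^\epsilon\|\le2$.*

*Proof.* Let $\varrho=3T/\sqrt k$, and let $\pi_\ell$ be the measure of $\{\xi:|\theta(\xi)\cdot c_{\ell,0}|\le\varrho\}$. Then $\mathbb E\pi_\ell\le\varrho/\omega$. Moreover, $\|J(c)-J(c_{\ell,0})\|\le\sqrt{\pi_\ell}$ whenever $|c-c_{\ell,0}|\le\varrho$. Define
$$
Z=\frac2k\sum_\ell\sqrt{\pi_\ell}+\Big\|\frac1k\sum_\ell J(c_{\ell,0})J(c_{\ell,0})^*-\Sigma\Big\| .
$$
Computing the variance of the last term in the Hilbert–Schmidt norm and using (2.1), we get
$$
\mathbb EZ\le2\sqrt{\varrho/\omega}+k^{-1/2}\le\omega/(3T).
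$$
Since $\sum_\ell v_\ell=0$, we also have $\mathbb E\|G(C_0)\|^2\le\omega^2$. By Markov's inequality, with probability at least $1-\delta$,
$$
Q:=\|G(C_0)\|+3TZ\le2\omega/\delta\le\epsilon^2/(2T).
$$

Let $\hat r_j=y^\epsilon-AG(C_j)$. The weights obey $c_{\ell,j+1}=c_{\ell,j}+v_\ell J(c_{\ell,j})^*A^*\hat r_j$. If $\bar J_{\ell,j}$ denotes the mean of $J$ over the segment from $c_{\ell,j}$ to $c_{\ell,j+1}$, then
$$
G(C_{j+1})=G(C_j)+\Sigma_jA^*\hat r_j,\qquad\Sigma_j=\frac1k\sum_\ell\bar J_{\ell,j}J(c_{\ell,j})^* .
$$
Hence $\Delta_j=G(C_j)-x_j$ satisfies
$$
\Delta_{j+1}=\Delta_j-\Sigma A^*A\Delta_j+(\Sigma_j-\Sigma)A^*\hat r_j .
$$
Suppose that $\tau\le T$ and $\|\hat r_j\|\le3$ for all $j<\tau$. Up to step $\tau$, each column has moved by at most $\varrho$, so $\|\Sigma_j-\Sigma\|\le Z$ for $j<\tau$. Applying $A$ to the recursion and using $\|I-K\|\le1$ gives $\|A\Delta_j\|\le Q$ for $j\le\tau$. Summing the recursion then gives $\|\Delta_\tau\|\le(T+1)Q\le\epsilon^2$. Finally, $\|\hat r_\tau\|\le\|r_\tau\|+\epsilon^2\le3$, which closes the induction. ∎

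### 3.2. Geometry of the random input

We call $\xi$ *simple* if $D\Gamma(\xi)$ is injective and $\Gamma(\xi)$ has no other preimage. We call $\xi$ a *crossing point* if $\Gamma(\xi)$ has exactly one other preimage $\xi'$, the differentials at $\xi$ and $\xi'$ are injective, and their ranges together span the tangent space.

By compactness of $\mathbb T^d$ and the inverse function theorem, in both cases $\Gamma(\xi)$ has a neighborhood $O$ with centered coordinates $(t,t_2)\in\mathbb R^d\times\mathbb R^q$, ranging over a product of balls, as follows.

- At a simple point, $\Gamma$ maps $V=\Gamma^{-1}(O)$ diffeomorphically onto $\{t_2=0\}$.
- At a crossing point, $t=(t_0,t_1)\in\mathbb R^{d-q}\times\mathbb R^q$, and $\Gamma^{-1}(O)$ is a disjoint union $V\cup V'$ with $\xi\in V$. The sheets $V$ and $V'$ are mapped diffeomorphically onto $\{t_2=0\}$ and $\{t_1=0\}$, respectively.

We use $t$ as a coordinate on $V$, and $(t_0,t_2)$ on $V'$. The simple points form an open set. In the second case, the points of $V$ with $t_1=0$ are crossing points and the others are simple.

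**Lemma 3.2.** *Almost surely, $\gamma$ has no zeros and almost every point is simple. If $m=2d+1$, all points are simple except for finitely many crossing points. If $m\ge2d+2$, all points are simple.*

*Proof.* Let $\mu\ne0$ be a distribution supported on at most three points. The variance of $\langle\mu,g_1\rangle$ is $\|u(-\,\cdot)*\mu\|^2$. In each coordinate the points leave a gap of length at least $1/3>2h$, so this convolution may be computed in $\mathbb R^d$. Its Fourier transform is a product of two nonzero entire functions, and hence the variance is positive. Since the channels are independent, linearly independent distributions supported on the same three points produce a nondegenerate Gaussian vector when applied to $g$.

We use Bulinskaya's lemma [1, Proposition 6.11] in the following form. A $C^1$ Gaussian field with nondegenerate values almost surely has no zero if its parameter manifold has smaller dimension than its target space. We apply it to the systems below, in which $\xi,\xi',\xi''$ are distinct and $\lambda,\lambda'\in\mathbb R$.

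| | System | Unknowns | Equations |
|---|---|---|---|
| (E1) | $g(\xi)=0$ | $d$ | $m$ |
| (E2) | $Dg(\xi)e=\lambda g(\xi)$, $e\in\mathbb S^{d-1}$ | $2d$ | $m$ |
| (E3) | $g(\xi')=\lambda g(\xi)$ | $2d+1$ | $m$ |
| (E4) | (E3) and $g(\xi'')=\lambda'g(\xi)$ | $3d+2$ | $2m$ |
| (E5) | (E3) and $Dg(\xi')e'-Dg(\xi)e=\lambda'g(\xi)$, $(e,e')\in\mathbb S^{2d-1}$ | $4d+1$ | $2m$ |

For $m\ge d+2$, (E1) has no solution. With $\xi$ fixed, (E2) and (E3) have only $d$ and $d+1$ unknowns. Each fixed point is therefore almost surely simple, and Fubini's theorem gives the first claim.

For $m\ge2d+2$, (E2) and (E3) have no solution at all. For $m=2d+1$, (E2), (E4) and (E5) have no solution, so every point is simple or a crossing point. The crossing points then form a compact set, which is discrete because $q=d$. ∎

**Lemma 3.3.** *Let $m\le2d+1$. There is $p_0=p_0(\varphi,d,m)>0$ such that the following holds with probability at least $1-\exp(-p_0h^{-d})$.*

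*(i) If $m\le d+1$, there is a diffeomorphism $\Xi:V\to V'$ between disjoint nonempty open sets on which $\gamma\ne0$, with $\theta\circ\Xi=\theta$.*

*(ii) If $1\le q\le d$, there is a pair of crossing points $\xi\neq\xi'$ with $\theta(\xi)=\theta(\xi')$.*

*(iii) If $1\le q\le d-1$, there are a point $\xi_0$ and a unit vector $e$ with $D\theta(\xi_0)e=0$.*

*Proof.* Choose at least $(8h)^{-d}$ points $\xi_i$ at mutual distance at least $4h$. The fields $\eta\mapsto h^{-d/2}g(\xi_i+h\eta)$ on the closed unit ball are independent, and their common law does not depend on $h$. Its Cameron–Martin space consists of the restrictions of $\varphi*f$ with $f\in L^2(\mathbb R^d;\mathbb R^m)$. This space contains all polynomial maps, since $\int\varphi\ne0$ makes convolution with $\varphi$ triangular and invertible on polynomials of bounded degree.

The support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space [5, Theorem 3.6.1]. Every nonempty $C^2$-open set thus has positive probability. By independence, it suffices to find a smooth map $(1,\Phi)$, with $\Phi$ taking values in $\mathbb R^{m-1}$, whose small $C^2$ perturbations all produce the stated defects. Dividing by the positive first component does not change $\theta$, so we need only perturb $\Phi$.

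(i) For $m=1$, $\theta$ is constant on the ball. Otherwise take $\Phi=(\eta_1^2,\eta_2,\dots,\eta_{m-1})$. It is a submersion at the two points $(\pm\frac12,0,\dots,0)$ and has the same value there. Two such points persist under perturbation, and the normal form of a submersion gives $\Xi$.

(ii) Write $\eta=(\eta',\eta'')\in\mathbb R^{d-q}\times\mathbb R^q$ and fix an interior point $p\ne0$. For small $\eta$, prescribe
$$
\Phi(\eta)=(\eta',\eta'',0),\qquad\Phi(p+\eta)=(\eta',0,\eta'').
$$
The map $(\sigma,\eta)\mapsto\Phi(0,\sigma)-\Phi(p+\eta)$ on $\mathbb R^q\times\mathbb R^d$ has a nondegenerate zero at the origin. After perturbation, we still obtain $\theta(\xi)=\theta(\xi')$ with injective, transversal differentials. Here $\xi$ lies on one of finitely many deterministic slices of dimension $q$. With $\xi$ on such a slice, (E4) has $2d+q+2<2m$ unknowns. Almost surely, there is therefore no third preimage.

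(iii) In coordinates centered at a third interior point, prescribe in addition the Whitney umbrella
$$
\Phi(\eta)=(\eta_1,\dots,\eta_{d-1},\ \eta_1\eta_d,\dots,\eta_q\eta_d,\ \eta_d^2).
$$
For $e'\in\mathbb R^{d-1}$,
$$
D\Phi(\eta)(e',1)=(e',\ e_1'\eta_d+\eta_1,\dots,e_q'\eta_d+\eta_q,\ 2\eta_d).
$$
As a function of $(e',\eta)$, this vanishes at the origin and is a submersion there. It therefore has a zero after any small $C^2$ perturbation of $\Phi$. ∎

From now on, the input satisfies the conclusions of Lemma 3.2.

### 3.3. The space generated by the input

Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel (3.1). Then $\Sigma=\iota\iota^*$, where $\iota:\mathcal H\to L^2$ is the inclusion. Let $\mathcal F$ be the corresponding space for the kernel $\kappa(\theta\cdot\theta')$ on $\mathbb S^{m-1}$. The rules for pulling back and rescaling kernels [17, Chapter 5] give
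$$
\mathcal H=\{|\gamma|\,F\circ\theta:F\in\mathcal F\},\qquad
\|f\|_{\mathcal H}=\min\{\|F\|_{\mathcal F}:f=|\gamma|\,F\circ\theta\}. \tag{3.2}
$$

Along even $j$, the eigenvalue of $\kappa$ on spherical harmonics of degree $j$ is asymptotic to a positive multiple of $j^{-m}$; see [3, Theorem 1] and the earlier works [2, 4]. It is positive for every even $j$, because $t\arcsin t$ has a positive Taylor coefficient at each positive even power. The odd part $t/4$ contributes only to $j=1$. Hence we have continuous inclusions
$$
H^{m/2}_{\rm even}(\mathbb S^{m-1})\subset\mathcal F\subset H^{m/2}(\mathbb S^{m-1}). \tag{3.3}
$$

**Lemma 3.4.** *(i) Each $f\in\mathcal H$ equals $|\gamma|\,F\circ\theta$ with $\|F\|_{C^{1/2}}\lesssim\|f\|_{\mathcal H}$. If $D\Gamma$ is injective on the support of a fixed smooth function $\chi$, then $\|\chi f\|_s\lesssim\|f\|_{\mathcal H}$.*

*(ii) Fix a compact set $E$ of simple points and crossing points. If $f$ is smooth, is supported in $E$ and vanishes at all crossing points, then $f\in\mathcal H$ and*
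$$
\|f\|_{\mathcal H}\lesssim N^s\|f\|+N^{s-m/2}\|f\|_{m/2}\qquad\text{for all }N\ge1 .
$$

*(iii) $\Sigma$ is injective, and $K$ is injective on $Y_0=\overline{\operatorname{ran}A}$.*

*Proof.* Part (i) follows from (3.2) and (3.3). We use the embedding $H^{m/2}(\mathbb S^{m-1})\subset C^{1/2}$ and the trace theorem, which loses $q/2$ derivatives in codimension $q$.

For (ii), a partition of unity reduces the claim to $f$ supported in a fixed compact subset of one sheet $V$. Take a smooth $\chi$ with small support and $\chi(0)=1$. Define
$$
F(t,t_2)=(f/|\gamma|)(t)\,\chi(Nt_2)
$$
on $O$, and extend it by zero. In a crossing chart, $F$ vanishes on the second sheet $\{t_1=0\}$, because $f$ vanishes at crossing points. Regarding $F$ as an even function on the sphere, we thus have $f=|\gamma|\,F\circ\theta$ on all of $\mathbb T^d$. The Fourier transform in $(t,t_2)$ gives
$$
\|F\|_{H^{m/2}}\lesssim N^{-q/2}\big(\|f\|_{m/2}+N^{m/2}\|f\|\big),
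$$
and (ii) follows from (3.2) and (3.3).

By (ii), $\mathcal H$ contains all smooth functions with compact support in the open set of simple points. This set has full measure, so $\mathcal H$ is dense in $L^2$ and $\iota^*$ is injective. Since $A^*$ is injective on $Y_0$, (iii) follows. ∎

**Proposition 3.5.** *If all points are simple, then $\Sigma:H^r\to H^{r+2s}$ is an isomorphism for every $r\in\mathbb R$.*

*Proof.* Let $\alpha$ be the angle between $\gamma(\xi)$ and $\gamma(\xi')$. Up to a smooth term, the kernel (3.1) is $-\alpha\,\gamma(\xi)\cdot\gamma(\xi')/(2\pi)$. It is smooth off the diagonal, where $0<\alpha<\pi$.

Near the diagonal, put $\xi'=\xi-\eta$. Then $\alpha^2$ is smooth and equals $|P(\xi)\eta|^2+O(|\eta|^3)$, where $P=(D\theta^\top D\theta)^{1/2}$ is invertible. Hence $\alpha/|\eta|$ is a smooth positive function of $(\xi,|\eta|,\eta/|\eta|)$. The singular part of the kernel therefore splits as $k_1+k_2$, with
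$$
k_1=-\frac{|\gamma(\xi)|^2}{2\pi}|P(\xi)\eta|,\qquad
|\partial_\xi^i\partial_\eta^jk_l|\lesssim|\eta|^{l-|j|}\quad(l=1,2).
$$

Cut $k_l$ off near $\eta=0$ and decompose it into dyadic pieces $|\eta|\asymp\varrho$. The Fourier transform in $\eta$ of each piece has $\partial_\xi^i\partial_\zeta^j$ derivatives of size $O\big(\varrho^{d+l+|j|}(1+\varrho|\zeta|)^{-n}\big)$ for every $n$. Summing over $\varrho$ gives a symbol of order $-d-l$.

Away from the origin, the Fourier transform of $|\eta|$ is a negative multiple of $|\zeta|^{-d-1}$. So $\Sigma$ is a pseudodifferential operator of order $-2s$, whose principal symbol is a positive multiple of
$$
|\gamma(\xi)|^2\,(\det P(\xi))^{-1}\,|P(\xi)^{-1}\zeta|^{-d-1}.
$$
In particular it is elliptic. An elliptic operator on a closed manifold is Fredholm between the corresponding Sobolev spaces, and its kernel and that of its adjoint consist of smooth functions [20, Theorem 8.1]. Both kernels are trivial by symmetry and Lemma 3.4(iii). ∎

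### 3.4. General error bounds

For $\lambda\in[0,1]$ and $\tau\ge1$ we have
$$
\lambda^\vartheta(1-\lambda)^\tau\le(\vartheta/\tau)^\vartheta\quad(\vartheta>0),\qquad
1-(1-\lambda)^\tau\le(\tau\lambda)^\vartheta\quad(0<\vartheta\le1). \tag{3.4}
$$
The sequence $x_\tau$ is the Landweber iteration for $A\iota:\mathcal H\to Y$. Splitting $y^\epsilon=Aw+(y^\epsilon-Aw)$ and using (3.4) with $\vartheta=\frac12$, we obtain for every $w\in\mathcal H$
$$
\|r_\tau\|\le\|y^\epsilon-Aw\|+\tau^{-1/2}\|w\|_{\mathcal H},\qquad
\|x_\tau\|_{\mathcal H}\le\|w\|_{\mathcal H}+\tau^{1/2}\|y^\epsilon-Aw\| . \tag{3.5}
$$
The next lemma supplies good choices of $w$ when there are crossing points. If $q=d$, the variable $t_0$ is absent and we read $\chi_0=1$.

**Lemma 3.6.** *Consider either of the following cases.*

*(a) $q=d$, $x\in\mathcal X_\beta$ with $\beta>0$, and $\Lambda(N)^2=\sum_{|j|\le N}\langle j\rangle^{-2\beta}$.*

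*(b) $1\le q\le d$, $x=\chi_0(t_0)\chi_1(t_1)$ is a fixed smooth function with compact support in the sheet $V$ of a crossing point, and $\Lambda(N)=1$.*

*Then for each $N\ge1$ there is $w_N\in\mathcal H$ with*
$$
N^a\|x-w_N\|_{-a}+\|x-w_N\|+N^{-s}\|w_N\|_{\mathcal H}\lesssim\Lambda(N)N^{-q/2}.
$$

*Proof.* Take $\psi$ from Lemma A.1(i), with sufficiently small support. In case (a), let $P_N$ be the Fourier projection onto $|j|\le N$ and let $\mathcal D$ be the finite set of crossing points. Put
$$
w_N=P_Nx-\sum_{p\in\mathcal D}(P_Nx)(p)\,\psi(N(\cdot-p)).
$$
Here $|(P_Nx)(p)|\le\Lambda(N)$ by Cauchy–Schwarz, and $N^{-\beta}\lesssim\Lambda(N)N^{-d/2}$. Also, $\|x-P_Nx\|_r\le N^{r-\beta}$ for $r\le0$, and $\|P_Nx\|_{m/2}\lesssim1+N^{m/2-\beta}$. In case (b), put
$$
w_N=x-\chi_0(t_0)\chi_1(0)\psi(Nt_1).
$$

In both cases $w_N$ vanishes at all crossing points, and Lemma A.1(i) gives
$$
\|x-w_N\|_r\lesssim\Lambda(N)N^{r-q/2}\quad(r=-a,0),\qquad
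\|w_N\|_{m/2}\lesssim\Lambda(N)N^{(m-q)/2}.
$$
Since $\Lambda$ is nondecreasing, Lemma 3.4(ii) yields
$$
\|w_M-w_{M/2}\|_{\mathcal H}\lesssim\Lambda(N)M^{s-q/2}\qquad(2\le M\le N).
$$
It also yields $\|w_M\|_{\mathcal H}\lesssim1$ for $1\le M<2$. We sum over $M=N,N/2,\dots$ and use $s>q/2$. ∎

The last estimate shows that noise of frequency $N$ enters after about $N^{2b}$ steps, whatever the defects of $\Gamma$.

**Lemma 3.7.** *There is $\lambda_1>0$ such that, for each large $N$, some unit vector $z_N\in Y$ has the following property. For all $x^\dagger\in L^2$ and $\tau\ge\tau_1\ge0$, the data $y^\epsilon=Ax^\dagger+\epsilon z_N$ give*
$$
\|x_\tau-x^\dagger\|\gtrsim N^a\Big(\epsilon-\|r_{\tau_1}\|\exp\big(-\lambda_1(\tau-\tau_1)N^{-2b}\big)\Big).
$$

*Proof.* Fix a closed cube of simple points and a smooth bump $\chi\neq0$. Place $n\asymp N^d$ translates of $\chi(N\cdot)$ with disjoint supports in the cube. On their span, $\|f\|_r\lesssim N^r\|f\|$ for integers $r\ge0$, and hence for all $r\ge0$ by interpolation. Lemma 3.4(ii) and the inequality $\|f\|^2\le\|f\|_a\|f\|_{-a}$ give
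$$
\|Af\|\gtrsim N^{-a}\|f\|\gtrsim N^{-b}\|f\|_{\mathcal H}
$$
on this span. Thus $K=(A\iota)(A\iota)^*$ has at least $n$ eigenvalues that are at least $\lambda_1N^{-2b}$, for a suitable $\lambda_1$.

By Assumption 2.1, the $n$th singular value of $A^*$ is $O(n^{-a/d})$. By the max–min principle, the span of the corresponding eigenvectors of $K$ contains a unit vector $z_N$ with $\|A^*z_N\|\lesssim N^{-a}$. The claim follows from
$$
\langle x_\tau-x^\dagger,A^*z_N\rangle=\epsilon-\langle r_{\tau_1},(I-K)^{\tau-\tau_1}z_N\rangle .\qquad∎
$$

## 4. The proofs of Theorems 2.2 and 2.3

All data below satisfy $\|y^\epsilon\|\le2$. For $m\ge d+2$ we work on the event of Proposition 3.1. The deviation $\epsilon^2$ is negligible against every rate in the two theorems, so it suffices to prove the error bounds for $x_\tau$.

*Proof of Theorem 2.2.*

**Step 1: The stopping index.** For small $\epsilon$, Proposition 3.1 shows that
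$$
\tau^*\le T,\quad\|r_{\tau^*}\|\le\tfrac{L+1}2\epsilon
\qquad\Longrightarrow\qquad
\tau_{\rm dp}\le\tau^*,\quad\|r_{\tau_{\rm dp}}\|\le(L+1)\epsilon . \tag{4.1}
$$
By Lemma 3.4(iii), $(I-K)^\tau\to0$ strongly on $Y_0$. The convergence is uniform on the precompact set $A\mathcal X_0$. Since $\|r_\tau\|\le\epsilon+\|(I-K)^\tau Ax^\dagger\|$, this proves (i).

**Step 2: The case $m\ge2d+2$.** The operator $A$ extends to an isomorphism $H^{-a}\to Y_0$, so $A^*A:H^{-a}\to H^a$ is an isomorphism as well. By Assumption 2.1 and Proposition 3.5, $(\Sigma A^*A)^j$ maps $H^{-a}$ isomorphically onto $H^{2bj-a}$ for every integer $j\ge0$.

Since $K^jA=A(\Sigma A^*A)^j$, the operator $A$ maps $H^{2bj-a}$ isomorphically onto $K^jY_0$, normed by $\|K^{-j}\cdot\|$. Interpolation gives
$$
\|K^{-\vartheta}Ax\|\asymp\|x\|_{2b\vartheta-a}\qquad\text{for every }\vartheta\ge0 . \tag{4.2}
$$
Taking $\vartheta=(a+\beta)/(2b)$ in (4.2) and (3.4), we get $\|r_\tau\|\le\epsilon+O(\tau^{-\vartheta})$. So (4.1) applies with some $\tau^*\asymp\epsilon^{-2b/(a+\beta)}$. Indeed $\tau^*\le T$ for small $\epsilon$, because $T\ge\epsilon^{-2b/a}$.

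Let $\tau=\tau_{\rm dp}$, and let $\bar x_\tau$ be the linearized iterate for exact data. Then
$$
A(x^\dagger-\bar x_\tau)=(I-K)^\tau Ax^\dagger=r_\tau-\epsilon(I-K)^\tau z .
$$
The first expression and (4.2) give $\|x^\dagger-\bar x_\tau\|_\beta\lesssim1$. The second and (4.1) give $\|x^\dagger-\bar x_\tau\|_{-a}\lesssim\epsilon$. Hence $\|x^\dagger-\bar x_\tau\|\lesssim\epsilon^{\beta/(a+\beta)}$ by interpolation.

For the propagated noise, (4.2) and (3.4) with $\vartheta=a/(2b)<1$ give
$$
\|x_\tau-\bar x_\tau\|\asymp\epsilon\,\big\|K^{-\frac a{2b}}\big(I-(I-K)^\tau\big)z\big\|
\le\epsilon\,(\tau^*)^{\frac a{2b}}\lesssim\epsilon^{\frac\beta{a+\beta}} .
$$

**Step 3: Choice of scale in the presence of crossings.** Consider either case of Lemma 3.6, with $x=x^\dagger$. Let $N$ be the least positive integer with $\Lambda(N)N^{-a-q/2}\le\lambda_0\epsilon$, where $\lambda_0$ is a small constant. By minimality, for small $\epsilon$,
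$$
\epsilon N^a\asymp\Lambda(N)N^{-q/2}. \tag{4.3}
$$
If $\lambda_0$ is small enough, then $w=w_N$ satisfies
$$
\|y^\epsilon-Aw\|\le\tfrac{L+3}4\epsilon,\qquad
\|x^\dagger-w\|\lesssim\epsilon N^a,\qquad
\|w\|_{\mathcal H}\lesssim\epsilon N^b .
$$
By (3.5), there is $\tau^*\asymp N^{2b}$ such that, for all data (1.1),
$$
\|r_{\tau^*}\|\le\tfrac{L+1}2\epsilon,\qquad
\|x_\tau\|_{\mathcal H}\lesssim\epsilon\,(N^b+\sqrt\tau)\quad\text{for all }\tau. \tag{4.4}
$$

**Step 4: The case $m=2d+1$.** We use case (a). The quantity $\Lambda(N)$ has order $N^{d/2-\beta}$, $\sqrt{\log N}$ or $1$, according as $\beta$ is below, equal to or above $d/2$. Solving (4.3) gives $\epsilon N^a\asymp R(\epsilon)$.

Since $R(\epsilon)\to0$, we have $\tau^*=o(\epsilon^{-2b/a})$, and (4.1) applies. For $\tau=\tau_{\rm dp}$ it yields $\|x_\tau-w\|_{-a}\lesssim\epsilon$. As $\Gamma$ is an immersion, (4.4) and Lemma 3.4(i) with $\chi=1$ give $\|x_\tau-w\|_s\lesssim\epsilon N^b$. Therefore
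$$
\|x_\tau-x^\dagger\|\le\|x_\tau-w\|_{-a}^{s/b}\,\|x_\tau-w\|_s^{a/b}+\|w-x^\dagger\|\lesssim\epsilon N^a\asymp R(\epsilon).\qquad∎
$$

*Proof of Theorem 2.3.* We work on the event of Lemma 3.3.

**Step 1: Overlaps, and the proof of (i).** Take a nonzero $\chi\in C_c^\infty(V)$. A change of variables gives a smooth function $\phi\ne0$ such that, for all $f\in L^2$,
$$
\int_V\chi\Big(\frac f{|\gamma|}-\frac f{|\gamma|}\circ\Xi\Big)=\langle f,\phi\rangle .
$$
By (1.2), $G(C)/|\gamma|$ is a function of $\theta$. Hence $\langle G(C),\phi\rangle=0$ for every $C$. Let $x^\dagger=\phi/\|\phi\|_\beta$. The first bound follows from orthogonality. The second follows from $\langle x^\dagger,\phi\rangle\le\|x^\dagger-G(C)\|_{-a}\|\phi\|_a$.

**Step 2: Crossings, and the proof of (ii).** Use the chart at the pair $\xi,\xi'$ from Lemma 3.3(ii). By continuity, $\theta$ takes the same value at the points $(t_0,0)$ of $V$ and of $V'$.

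Choose $x^\dagger=\chi_0(t_0)\chi_1(t_1)$ as in Lemma 3.6(b), nonzero at $\xi$ and scaled to lie in $\mathcal X_\beta$. For continuous $f$, define the mismatch between the sheets by
$$
[f](t_0)=\frac f{|\gamma|}\Big|_V(t_0,0)-\frac f{|\gamma|}\Big|_{V'}(t_0,0).
$$
We measure it in $L^2(\operatorname{supp}\chi_0)$, or by its absolute value if $q=d$. By (3.2), $[f]=0$ for all $f\in\mathcal H$. With $N$ as in (4.3), we have
$$
\|[x^\dagger]\|\gtrsim\Lambda(N),\qquad\|x^\dagger\|_s\lesssim\Lambda(N)N^{s-q/2}. \tag{4.5}
$$

For the refinement at $q=d$ and $\beta=d/2$, we instead take $\Lambda$ and $N$ from case (a), and set
$$
x^\dagger=\frac{\chi_1}{\Lambda(N)}\sum_{|j|\le N}\langle j\rangle^{-d}e^{2\pi\mathrm ij\cdot(\,\cdot\,-\xi)} .
$$
The sum has $H^{d/2}$ norm $\Lambda(N)$ and takes the value $\Lambda(N)^2$ at $\xi$. After scaling $\chi_1$ by a constant, we have $x^\dagger\in\mathcal X_{d/2}$ and $\|x^\dagger\|_s\lesssim N^{1/2}$. So (4.5) holds here too.

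In both cases, take the noise $z_N$ from Lemma 3.7. That lemma with $\tau_1=\tau^*$, together with (4.4), provides a constant $\lambda_2$ such that
$$
\|x_\tau-x^\dagger\|\gtrsim\epsilon N^a\qquad\text{for all }\tau\ge\lambda_2N^{2b}.
$$

Now let $\tau<\lambda_2N^{2b}$ and $f=x^\dagger-x_\tau$, so that $[f]=[x^\dagger]$. Choose $\chi\in C_c^\infty(V\cup V')$ equal to $1$ at all points where the mismatch is evaluated. By Lemma 3.4(i) and (4.3)–(4.5),
$$
\|\chi f\|_s\lesssim\Lambda(N)N^{s-q/2}.
$$
Applying Lemma A.1(ii) on both sheets gives, for every $M\ge1$,
$$
\Lambda(N)\lesssim\|[f]\|\lesssim M^{q/2}\|f\|+\Lambda(N)\,(N/M)^{s-q/2}.
$$
Taking $M$ to be a large constant multiple of $N$ absorbs the last term. Hence $\|f\|\gtrsim\Lambda(N)N^{-q/2}\asymp\epsilon N^a$ in this range as well.

By (4.3), $\epsilon N^a$ has order $\epsilon^{q/(2a+q)}$ for the first choice of $x^\dagger$, and order $R(\epsilon)$ for the second.

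**Step 3: Slow fitting at a singular point.** Let $\xi_0$ and $e$ be as in Lemma 3.3(iii). Take $\psi$ from Lemma A.1(i), applied with $d$ in place of $q$. For large $M$, put
$$
f_M=M^{d/2}\big(\psi(M(\cdot-\xi_0)-e)-\psi(M(\cdot-\xi_0))\big),\qquad\phi_M=f_M/|\gamma| .
$$
Both functions have $H^r$ norm $O(M^r)$ for $r\ge-a$, and $\langle f_M,\phi_M\rangle\gtrsim1$. For $f=|\gamma|\,F\circ\theta\in\mathcal H$,
$$
\langle f,\phi_M\rangle=M^{-d/2}\int\psi(\eta)\Big(F\big(\theta(\xi_0+\tfrac{\eta+e}M)\big)-F\big(\theta(\xi_0+\tfrac\eta M)\big)\Big)\,d\eta .
$$
Since $D\theta(\xi_0)e=0$, the two arguments of $F$ differ by $O(M^{-2})$. The Hölder bound in Lemma 3.4(i) therefore gives
$$
|\langle f,\phi_M\rangle|\lesssim M^{-d/2-1}\|f\|_{\mathcal H}=M^{-s-1/2}\|f\|_{\mathcal H}. \tag{4.6}
$$

Let $x^\dagger\in\mathcal X_\beta$ be a fixed small positive multiple of $M^{-\beta}f_M$, and suppose that $\epsilon\le M^{-a-\beta}$. Then $\|y^\epsilon\|\lesssim M^{-a-\beta}$. By (4.6) and (3.5) with $w=0$,
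$$
|\langle x_\tau,\phi_M\rangle|\lesssim\sqrt\tau\,M^{-b-1/2}M^{-\beta}.
$$
So there is $\lambda_3>0$ such that $\langle x^\dagger-x_\tau,\phi_M\rangle\gtrsim M^{-\beta}$ for $\tau\le\lambda_3M^{2b+1}$. By duality,
$$
\|x_\tau-x^\dagger\|\gtrsim M^{-\beta},\qquad
\|A(x_\tau-x^\dagger)\|\gtrsim M^{-a-\beta}\qquad(\tau\le\lambda_3M^{2b+1}). \tag{4.7}
$$

**Step 4: The proof of (iii).** Take the noise $z_N$ with $N=M^{a'/a}$. The condition on $a'$ says exactly that $M^{2b+1}N^{-2b}$ is a positive power of $M$. Below, $M$ is a constant times a negative power of $\epsilon$. For $\tau_1=0$ and $\tau>\lambda_3M^{2b+1}$, the exponential in Lemma 3.7 is then $o(\epsilon)$. Thus
$$
\|x_\tau-x^\dagger\|\gtrsim\epsilon M^{a'}\qquad(\tau>\lambda_3M^{2b+1}). \tag{4.8}
$$
With $M=\epsilon^{-1/(a'+\beta)}$, the bounds (4.7) and (4.8) give the first claim.

For the second claim, take $M=(\lambda_4\epsilon)^{-1/(a+\beta)}$ with a large constant $\lambda_4$. By (4.7), $\|r_\tau\|>(L+1)\epsilon$ for all $\tau\le\lambda_3M^{2b+1}$. By Proposition 3.1, the discrepancy principle does not stop in this range. So (4.8) applies at $\tau_{\rm dp}$ and gives the claim. ∎

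## 5. Concluding remarks

The random input of a wide two-layer generator supplies coordinates on the image domain. Early stopping is optimal at every smoothness once these coordinates embed the domain into projective space, and this is almost sure precisely for $m\ge2d+2$. Being able to approximate every image is a weaker property: $\mathcal H$ is already dense in $L^2$ for $m=d+2$.

Several questions remain. For $d+2\le m\le2d$ we proved suboptimality but did not identify the exact rates. The width in (2.1) is not optimized, parts (ii) and (iii) of Theorem 2.3 concern only this wide regime, and we did not quantify how the constants depend on the input. Filters of finite smoothness, such as the triangular kernel, need a different argument.

## Appendix A. Technical lemma

Sobolev norms of functions supported in a fixed compact subset of a chart are equivalent to the corresponding norms on $\mathbb R^d$. We therefore state the lemma on $\mathbb R^d=\mathbb R^{d-q}\times\mathbb R^q$.

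**Lemma A.1.** *Let $1\le q\le d$.*

*(i) There is $\psi\in C_c^\infty(\mathbb R^q)$, with arbitrarily small support and $\psi(0)=1$, such that for each fixed $\chi_0\in C_c^\infty(\mathbb R^{d-q})$ and $r\ge-a$,*
$$
\|\chi_0(t_0)\psi(Nt_1)\|_r\lesssim N^{r-q/2}\qquad(N\ge1).
$$

*(ii) For $f\in H^s(\mathbb R^d)$ and $M\ge1$,*
$$
\|f(\cdot,0)\|_{L^2(\mathbb R^{d-q})}\lesssim M^{q/2}\|f\|+M^{q/2-s}\|f\|_s .
$$

*Proof.* (i) Choose an integer $j\ge a/2$ and a cutoff $\chi$ equal to $1$ near $0$. Let $\psi$ be the $j$th power of the Laplacian applied to $\chi(t_1)|t_1|^{2j}$, divided by its value at $0$, which is positive. Then $|\hat\psi(\zeta_1)|\lesssim|\zeta_1|^a$ near $0$. For $r\ge0$ the bound follows by scaling. For $-a\le r<0$ we use $\langle\zeta\rangle^{2r}\le|\zeta_1|^{2r}$. This bounds the squared norm by a multiple of
$$
N^{2r-q}\int|\zeta_1|^{2r}|\hat\psi(\zeta_1)|^2\,d\zeta_1,
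$$
and the integral is finite.

(ii) Up to a constant, the Fourier transform of $f(\cdot,0)$ is $\int\hat f(\cdot,\zeta_1)\,d\zeta_1$. Apply the Cauchy–Schwarz inequality with the weight $1+(|\zeta_1|/M)^{2s}$. Its reciprocal has integral $O(M^q)$, because $2s>q$. ∎
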